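\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{Id}

\title{Short proofs of convergence and decay\\
for the Arrow--Hurwicz differential system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niederl\"ander proved that, for a strongly convex objective under linear
constraints in Hilbert space, the solutions of the Arrow--Hurwicz
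differential system converge weakly to a saddle point, with velocity and
primal-dual gap of order $o(1/\sqrt t)$. We derive this theorem from a single
contraction inequality, applied to an equilibrium and to a time shift. Neither
the Lagrangian identity nor Opial's lemma is needed. We also give a short proof
of his exponential estimates, by showing that their second-order hypothesis
forces the objective to be quadratic. As a complement, we show that the
hypotheses of the first theorem already imply strong convergence and a gap of
order $o(1/t)$.
\end{abstract}

\noindent\textbf{AMS classification:} 37N40; 46N10; 90C25

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between real Hilbert spaces, let
$b\in Y$, and let $f:X\to\R$ be a convex function of class $C^1$. The problem
\begin{equation}\tag{P}\label{P}
 \inf\,\{f(x)\mid Ax=b\}
\end{equation}
has the Lagrangian $L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}$. The set $S\times M$
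of its saddle points consists of the pairs $(\xi,\eta)\in X\times Y$ with
\begin{equation}\label{kkt}
 \nabla f(\xi)+A^*\eta=0,\qquad A\xi=b.
\end{equation}
These pairs are the equilibria of the Arrow--Hurwicz differential system
\cite{AHU}
\begin{equation}\tag{AH}\label{AH}
 \dot x+\nabla f(x)+A^*\lambda=0,\qquad \dot\lambda=Ax-b,
\end{equation}
whose behavior as $t\to+\infty$ is the subject of this note.

\subsection{Preliminary facts}
The system \eqref{AH} is generated by a monotone operator. Hence the distance
between two solutions does not increase, and neither does the speed of a
solution; see Br\'ezis \cite{Brezis}. Convexity alone does not give
convergence: for $X=Y=\R$, $f=0$, $A=\id$ and $b=0$, the flow is a rotation.
Exponential convergence under regularity and rank conditions was studied by
Polyak \cite{Polyak}; see also Qu and Li \cite{QL}.

For strongly convex $f$ and arbitrary $A$, the main convergence theorem of
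Niederl\"ander \cite[Theorem 3.1]{N} states that, if $(\xi,\eta)\in S\times M$,
then
\[
 L(x(t),\eta)-L(\xi,\lambda(t))=o(1/\sqrt t),\qquad
 \nm{(\dot x(t),\dot\lambda(t))}=o(1/\sqrt t),
\]
and the solution converges weakly to a saddle point. The central step is to
show that the velocity is square integrable. In \cite{N}, one integrates the
`Lagrangian identity'
\begin{equation}\label{lagid}
 \frac{\dd}{\dd t}L(x,\lambda)=\nm{\dot\lambda}^2-\nm{\dot x}^2,
\end{equation}
combines it with a dissipation inequality for the velocity, expresses the
Lagrangian through a Bregman distance, and solves the resulting
integro-differential inequality with an integrating factor. Convergence is then
drawn from Opial's lemma \cite{Opial}. A second theorem \cite[Theorem 4.1]{N}
gives explicit exponential rates under a condition (C) on the Hessian of $f$.
Its proof is a nonlinear Lyapunov computation, again based on \eqref{lagid}.

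We know of no other proofs of these two theorems. Related work obtains strong
convergence or faster rates by changing the dynamics, through Tikhonov terms
(Battahi et al.\ \cite{BCNR}) or preconditioning (Luo \cite{Luo}, Apidopoulos
et al.\ \cite{AMPV}).

\subsection{Presentation of the results}
We prove both theorems in full, starting from \eqref{kkt} and \eqref{AH}.

For the first, strong monotonicity makes the primal difference of any two
solutions square integrable. Comparison with an equilibrium gives
$x-\xi\in\LL^2$, and comparison with a time shift gives $\dot x\in\LL^2$. The
dual velocity then needs no estimate of its own, because
\[
 \dot\lambda=A(x-\xi).
\]
This replaces the whole argument built on \eqref{lagid}. The same equation
fixes the component of $\lambda$ in $\ker A^*$, so the limit is known in
advance and convergence can be checked directly.

For the second theorem, we show that only quadratic functions satisfy (C). The
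primal error therefore solves a linear damped oscillator equation, to which the
textbook energy estimate applies.

We add one result that neither proof depends on. In \cite{N}, the gap estimate
$o(1/t)$ requires $A$ or $A^*$ to be bounded from below, and strong convergence
of $(x,\lambda)$ requires this of $A^*$. We remove these requirements.

\subsection{Organization}
Section~\ref{s2} contains the contraction inequality. The convergence theorem
and its strengthening are proved in Section~\ref{s3}, and the exponential
estimates in Section~\ref{s4}. Section~\ref{s5} covers structured problems.

\section{Basic properties}\label{s2}
Our standing assumptions are:
\begin{itemize}
 \item[(A1)] $f$ is of class $C^1$, and there is $\alpha>0$ with
 $\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge\alpha\nm{x-y}^2$ for all $x,y\in X$;
 \item[(A2)] $S\times M$ is non-empty.
\end{itemize}
A solution of \eqref{AH} is a $C^1$ map $z=(x,\lambda)$ from $[0,+\infty)$ into
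the Hilbert product $X\times Y$ that satisfies the system. We write $\LL^2$ for
the square integrable functions on $[0,+\infty)$. All asymptotic statements
about solutions refer to $t\to+\infty$.

Given a solution $z$ and a saddle point $\zeta=(\xi,\eta)$, put
\[
 u=x-\xi,\qquad v=\lambda-\eta,\qquad g=\nabla f(x)-\nabla f(\xi).
\]
By \eqref{kkt}, the system and the primal-dual gap take the form
\begin{gather}
 \dot u+g+A^*v=0,\qquad \dot v=Au,\label{err}\\
 L(x,\eta)-L(\xi,\lambda)=D_f(x,\xi),\label{gap}
\end{gather}
where $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge0$ is the Bregman distance.

The next lemma is the classical contraction argument \cite{Brezis}, with the
dissipation term retained. Inequality \eqref{vel} is also (6) in \cite{N}.

\begin{lemma}\label{contr}
For $0\le s\le t$,
\begin{align}
 \nm{z(t)-\zeta}^2+2\alpha\int_s^t\nm{u}^2\,\dd\tau
   &\le\nm{z(s)-\zeta}^2,\label{pos}\\
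 \nm{\dot z(t)}^2+2\alpha\int_s^t\nm{\dot x}^2\,\dd\tau
   &\le\nm{\dot z(s)}^2.\label{vel}
\end{align}
\end{lemma}

\begin{proof}
Let $\tilde z=(\tilde x,\tilde\lambda)$ be another solution. The terms
containing $A$ and $A^*$ cancel in
\[
 \frac{\dd}{\dd t}\nm{z-\tilde z}^2
 =-2\ip{\nabla f(x)-\nabla f(\tilde x)}{x-\tilde x}
 \le-2\alpha\nm{x-\tilde x}^2.
\]
Integrate over $[s,t]$. The choice $\tilde z\equiv\zeta$ gives \eqref{pos}. For
\eqref{vel}, choose $\tilde z=z(\cdot+h)$, divide by $h^2$, and let
$h\downarrow0$. The difference quotients converge uniformly on $[s,t]$ because
$z$ is $C^1$.
\end{proof}

We also use the standard fact that a non-increasing integrable function
$\phi\ge0$ on $[0,+\infty)$ satisfies
\begin{equation}\label{tail}
 t\phi(t)\le2\int_{t/2}^t\phi\,\dd\tau\longrightarrow0.
\end{equation}
It serves the same purpose in Bo\c t and Csetnek \cite{BC} and in \cite{N}.

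\section{The strongly monotone case}\label{s3}

\subsection{Weak convergence}
The following statement is \cite[Theorem 3.1]{N}, together with the
identification of the limit in \cite[Corollary 3.3]{N}.

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}. Every solution of \eqref{AH} satisfies, for
every $(\xi,\eta)\in S\times M$,
\[
 L(x(t),\eta)-L(\xi,\lambda(t))=o(1/\sqrt t),\qquad
 \nm{(\dot x(t),\dot\lambda(t))}=o(1/\sqrt t),
\]
and converges weakly to $\proj_{S\times M}(x(0),\lambda(0))$.
\end{theorem}

\begin{proof}
\emph{Velocity.} By Lemma~\ref{contr}, $u$ and $\dot x$ lie in $\LL^2$, and
hence so does $\dot\lambda=Au$. Thus $\nm{\dot z}^2$ is integrable. It is
non-increasing by \eqref{vel}, so $\nm{\dot z(t)}=o(1/\sqrt t)$ by
\eqref{tail}.

\emph{Gap.} By \eqref{err} and \eqref{pos},
\[
 \ip{g}{u}=-\ip{\dot z}{z-\zeta}\le\nm{\dot z}\,\nm{z(0)-\zeta}=o(1/\sqrt t).
\]
The left side equals $D_f(x,\xi)+D_f(\xi,x)$, so it dominates the gap
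\eqref{gap}. It also dominates $\alpha\nm{u}^2$, so $x(t)\to\xi$. In
particular, $S=\{\xi\}$.

\emph{Limit.} By \eqref{kkt}, $M$ is a translate of $\ker A^*$. Choose
$\eta=\proj_M\lambda(0)$, so that $v(0)\perp\ker A^*$. As $\dot v=Au$, we have
$v(t)\perp\ker A^*$ for all $t$. Moreover $A^*v=-\dot x-g\to0$, by continuity
of $\nabla f$. Hence $\ip{v(t)}{y}\to0$ for all $y$ in the dense subspace
$\ker A^*+\ran A$ of $Y$. Since $v$ is bounded, $v(t)\rightharpoonup0$.
\end{proof}

\begin{remark}
The relation $\dot\lambda=A(x-\xi)$ occurs in \cite[Corollary 3.4]{N}, where it
bounds $x-\xi$ by $\dot\lambda$ once the theorem is known. Our simplification
is to use it at the outset and in the opposite direction, which requires only
that $A$ be bounded.
\end{remark}

\subsection{Strong convergence}
Throughout \cite{N}, $\nabla f$ is also assumed to be Lipschitz continuous on
bounded sets. We have not needed this so far. With it, the identity
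\eqref{lagid} yields more than Theorem~\ref{main}. The expression $E$ below and
formula \eqref{breg} come from the proof of \cite[Theorem 3.1]{N}; what we add
is that \eqref{tail} applies to $E$ itself.

\begin{proposition}\label{strong}
In the setting of Theorem~\ref{main}, let $\nabla f$ be Lipschitz continuous on
bounded sets. Then
\[
 L(x(t),\eta)-L(\xi,\lambda(t))=o(1/t),\qquad
 \nm{x(t)-\xi}+\nm{A^*(\lambda(t)-\eta)}=o(1/\sqrt t),
\]
and the solution converges strongly to $\proj_{S\times M}(x(0),\lambda(0))$.
\end{proposition}

\begin{proof}
Set $E=L(\xi,\eta)-L(x,\lambda)+\nm{\dot z}^2/\alpha$. The chain rule and
\eqref{AH} give \eqref{lagid}. Together with \eqref{vel}, this shows that
$E(t)-E(s)\le-\int_s^t\nm{\dot z}^2\,\dd\tau\le0$ for $s\le t$. Next, since
$A^*\lambda=-\dot x-\nabla f(x)$,
\begin{equation}\label{breg}
 L(\xi,\eta)-L(x,\lambda)=f(\xi)-f(x)-\ip{A^*\lambda}{u}
 =D_f(\xi,x)+\ip{\dot x}{u}.
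\end{equation}
Let $\ell$ be a Lipschitz constant of $\nabla f$ on a ball containing $\xi$ and
the trajectory $x$. Both $D_f(\xi,x)$ and $D_f(x,\xi)$ lie between
$\alpha\nm u^2/2$ and $\ell\nm u^2/2$, and
$|\ip{\dot x}{u}|\le\alpha\nm u^2/4+\nm{\dot z}^2/\alpha$. Therefore
\[
 \frac\alpha4\nm u^2\le E\le
 \Big(\frac\ell2+\frac\alpha4\Big)\nm u^2+\frac2\alpha\nm{\dot z}^2.
\]
The right side is integrable, so $E=o(1/t)$ by \eqref{tail}. This gives the
estimates for $u$ and for the gap, and also
$\nm{A^*v}\le\nm{\dot x}+\ell\nm u=o(1/\sqrt t)$.

Finally, take $\eta=\proj_M\lambda(0)$, so that $v(t)\rightharpoonup0$. From
$v(t)=v(0)+A\int_0^tu\,\dd\tau$ and the Cauchy--Schwarz inequality,
\[
 \nm{v(t)}^2\le\ip{v(t)}{v(0)}+\sqrt t\,\nm{A^*v(t)}\,\nm{u}_{\LL^2}
 \longrightarrow0.\qedhere
\]
\end{proof}

This contains \cite[Corollary 3.4]{N}. If $A^*$ is bounded from below, it gives
$\nm{v(t)}=o(1/\sqrt t)$, and so it contains \cite[Proposition 3.5]{N} as well.

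\section{Exponential decay rate estimates}\label{s4}
Now let $f$ be of class $C^2$. The second-order hypothesis of \cite{N} is
\begin{equation}\tag{C}\label{C}
 2D_f(y,x)\ge\ip{\nabla^2f(x)(y-x)}{y-x}\qquad\text{for all }x,y\in X.
\end{equation}
It says that the second-order Taylor remainder is never negative. A non-zero
cubic term would change sign, which suggests that $f$ is quadratic. One
integration supplies the third derivative needed to prove this.

\begin{lemma}\label{quad}
If $f\in C^2$ satisfies \eqref{C}, then
$f(d)=f(0)+\ip{\nabla f(0)}{d}+\frac12\ip{Hd}{d}$ for all $d\in X$, where
$H=\nabla^2f(0)$.
\end{lemma}

\begin{proof}
For $\varphi(s)=f(sd)$, condition \eqref{C} gives
$\varphi(s+h)\ge\varphi(s)+h\varphi'(s)+h^2\varphi''(s)/2$ for all $s,h\in\R$.
Integrate over $s\in[0,a]$, where $a>0$. The $C^3$ function
$\Phi(h)=\int_h^{h+a}\varphi(s)\,\dd s$ then satisfies, as $h\to0$,
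\[
 0\le\Phi(h)-\Phi(0)-h\Phi'(0)-\frac{h^2}2\Phi''(0)
 =\frac{h^3}6\Phi'''(0)+o(|h|^3).
\]
Since $h$ can have either sign, $0=\Phi'''(0)=\varphi''(a)-\varphi''(0)$. As
$a>0$ is arbitrary, $\varphi(1)=\varphi(0)+\varphi'(0)+\varphi''(0)/2$.
\end{proof}

We can now prove \cite[Theorem 4.1]{N}.

\begin{theorem}\label{exp}
Let $f\in C^2$ satisfy \eqref{C}, and let $\alpha,\beta,\gamma>0$ be such that
\[
 \alpha\nm d^2\le\ip{\nabla^2f(y)d}{d}\le\gamma\nm d^2,\qquad
 \nm{Ad}^2\ge\beta\nm d^2\qquad\text{for all }y,d\in X.
\]
Put
\[
 \rho=\begin{cases}
  \alpha/2,&\gamma^2\le4\beta,\\
  \min\{\alpha,\gamma-\sqrt{\gamma^2-4\beta}\}/2,&\gamma^2>4\beta,
 \end{cases}
 \qquad\kappa=\rho^2-\gamma\rho+\beta.
\]
For every solution of \eqref{AH} and every $(\xi,\eta)\in S\times M$, the
quantities
\[
 L(x(t),\eta)-L(\xi,\lambda(t)),\qquad
 \nm{(\dot x(t),\dot\lambda(t))}^2,\qquad\nm{x(t)-\xi}^2
\]
are $\OO(\e^{-2\rho t})$ if $\kappa>0$, and $\OO(t^2\e^{-2\rho t})$ if
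$\kappa=0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{quad}, $g=Hu$. Differentiating \eqref{err} gives
$\ddot u+H\dot u+A^*Au=0$, so $w=\e^{\rho t}u$ solves
\[
 \ddot w+B\dot w+Kw=0,\qquad B=H-2\rho\id,\qquad K=A^*A-\rho H+\rho^2\id.
\]
These operators are self-adjoint, and by the choice of $\rho$ we have
$B\ge(\alpha-2\rho)\id\ge0$ and $K\ge\kappa\id\ge0$. Hence
\begin{equation}\label{energy}
 \frac{\dd}{\dd t}\big(\nm{\dot w}^2+\ip{Kw}{w}\big)=-2\ip{B\dot w}{\dot w}\le0,
\end{equation}
and $\nm{\dot w}^2+\kappa\nm w^2$ is bounded. Thus $\dot w=\OO(1)$ and
$w=\OO(t)$, and $w=\OO(1)$ if $\kappa>0$. The claims follow because
\[
 u=\e^{-\rho t}w,\qquad\dot x=\e^{-\rho t}(\dot w-\rho w),\qquad
 \dot\lambda=Au,
\]
and the gap \eqref{gap} equals $\ip{Hu}{u}/2$.
\end{proof}

The energy in \eqref{energy} is, up to the factor $\e^{2\rho t}$, the Lyapunov
function of \cite{N} for quadratic $f$. Lemma~\ref{quad} shows that there is no
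other case, so the nonlinear computation can be dropped.

\begin{remark}
The factor $t^2$ is unnecessary when $\rho<\alpha/2$. In that case
\eqref{energy} gives $\dot w\in\LL^2$, while
\[
 \frac{\dd}{\dd t}\Big(\ip{\dot w}{w}+\frac12\ip{Bw}{w}\Big)
 =\nm{\dot w}^2-\ip{Kw}{w}\le\nm{\dot w}^2.
\]
Since $\dot w$ is bounded, $(\alpha-2\rho)\nm w^2\le C(1+\nm w)$ for some
constant $C$, and so $w$ is bounded. For $H=\alpha\id$, this is the over-damped
estimate of \cite[Corollary 4.2(iii)]{N}.
\end{remark}

\section{Structured convex minimization}\label{s5}
The problem $\inf\,\{f_1(x_1)+f_2(x_2)\mid A_1x_1+A_2x_2=b\}$ of
\cite[Section 5]{N} is \eqref{P} on a product space, with
$f(x_1,x_2)=f_1(x_1)+f_2(x_2)$ and $A(x_1,x_2)=A_1x_1+A_2x_2$. The differential
system studied there is \eqref{AH} for these data. Theorem~\ref{main} therefore
also proves \cite[Theorem 5.3]{N}. Under the same hypotheses,
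Proposition~\ref{strong} gives strong convergence and a gap of order $o(1/t)$.

\end{document}
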